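\documentclass[12pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{\textbf{A Short Route to Citation Counts}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
I give a short proof of Mac\'e's theorem that five axioms force a neutral influence measure to depend only on an author's citation counts. As in the original, databases are finite, papers are single-authored, and every author cites another author but never herself. The proof combines one symmetry argument with a reduction to a tree. The converse needs a small correction: it holds once the Splitting axiom exempts the author whose paper is split. I determine the measures characterized by each version of that axiom, and show that the five axioms are independent in both cases. (JEL: C43, D85)
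\end{abstract}

\section{Introduction}

The $h$-index \citep{Hirsch} and the Euclidean index \citep{Perry} look at a bibliographic database only through the number of citations of each paper of the author being evaluated. \citet[Theorem 1]{Mace} identifies what is assumed when everything else is discarded. He shows that a neutral measure satisfying Separability, Reference Independence, Splitting, Citation Anonymity and Author Anonymity must be such a \emph{citation-counting index}. His theorem also states the converse, and the independence of the axioms.

This article gives a simpler proof, on the same domain of databases. It rests on two observations. First, under neutrality, Separability and Author Anonymity, an author's score depends only on the connected components of the citation network that contain her papers, with those papers marked. To see this, place two databases side by side and exchange the matching components. Second, with the help of the other three axioms, these components can be turned into a single tree. The author's papers are attached to the root, and each carries one leaf per citation. The shape of this tree is the list of her citation counts, and the result follows.

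One point of the original statement needs repair. The number of papers of an author is a citation-counting index, yet it rises when one of her papers is split, which Splitting forbids. The converse is therefore false as printed. It becomes true if the axiom is imposed only on the \emph{other} authors. I prove the main implication from this weaker axiom, so it is obtained at full strength, and I also give the exact converse for the printed axiom.

Section~\ref{sLit} compares the argument with earlier work. Section~\ref{sModel} sets out the model, Section~\ref{sCCI} states the axioms and the result, and Section~\ref{sEnd} concludes. The Appendix contains the complete proof, which uses no outside result.

\subsection{Related literature}\label{sLit}

The model, the axioms and the characterization are due to \citet{Mace}, whose proof is the only earlier one I know. Axiomatizations of particular indices, such as those of \citet{Woeginger}, \citet{Marchant} and \citet{Perry}, take citation counts as their starting point. \citet{Bouyssou} use a richer framework to characterize fractional counting.

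Mac\'e's proof reduces every database to one with two authors. It first extends Author Anonymity to varying sets of authors, by an induction that uses three auxiliary authors. It then performs a five-step construction with two further auxiliary authors, repeats it over citing papers and over citing authors, merges the latter, and detaches the resulting two-author database. I keep three of his moves: passing a reference list to a blank paper, splitting that paper, and resetting the references of the evaluated author. The rest is replaced by Lemma~\ref{lLocal}. The reduction then takes a single pass, in which no author is created or merged and no paper changes hands. Uncited authors need no separate treatment. Of my five examples for independence, two are Mac\'e's and a third is a variant of his.

Dependence on a connected component is familiar from the study of network centrality, where it is imposed as an axiom called Locality \citep{Skibski,Was}. I borrow the name. The proof of Lemma~\ref{lLocal} adapts the standard remark that a rule which ignores names treats symmetric positions equally.

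\section{Model}\label{sModel}

I follow the notation of \citet{Mace}.

\head{Authors, papers and citations.} There is a finite set $\A$ of authors. Author $a$ has a finite set $\Pp_a$ of papers, and $\Pp=\bigcup_{a\in\A}\Pp_a$. A network $n:\Pp\times\Pp\to\{0,1\}$ records citations, with $n(p,q)=1$ when $q$ cites $p$. Write $\R_q=\{p: n(p,q)=1\}$ for the reference list of $q$, and $\C_p=\{q:n(p,q)=1\}$ for the set of papers citing $p$. Their sizes are $R_q$ and $C_p$.

\head{Bibliographic databases.} The domain $\D$ consists of the triples $d=(\A,(\Pp_a)_{a\in\A},n)$ in which the sets $\Pp_a$ are pairwise disjoint, no author cites a paper of her own, and every author cites some paper of another author. If $d,d'\in\D$ share no author and no paper, they are \emph{disjoint}, and $d\oplus d'\in\D$ is their union, with no citation between the two parts.

\head{Influence measures.} An influence measure $f$ gives a score $f_a(d)\in\mathbb{R}_+$ to each author $a$ of each $d\in\D$. It is \emph{neutral} if $f_{\pi(a)}(d')=f_a(d)$ whenever $d'$ is obtained from $d$ by renaming authors through a bijection $\pi$ and papers through a bijection $\sigma$. In such a $d'$, author $\pi(a)$ has the papers $\sigma(\Pp_a)$, and $n'(\sigma(p),\sigma(q))=n(p,q)$.

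\section{Citation-counting indices}\label{sCCI}

The citation counts of author $a$ form a multiset $m_a[d]$, given by
\[
m_a[d](k)=\#\{p\in\Pp_a: C_p=k\},\qquad k=0,1,2,\dots
\]
The measure $f$ is a \emph{citation-counting index} if there is a function $F$ on multisets with $f_a(d)=F(m_a[d])$ for all $d$ and $a$. I write $m+\mathbf{1}_0$ for the multiset $m$ with one more zero.

\subsection{Axioms}

Each of Mac\'e's axioms names a change of database that must not affect certain scores. The databases before and after the change are understood to lie in $\D$.

\head{Separability.} If $d$ and $d'$ are disjoint, then $f_a(d\oplus d')=f_a(d)$ for every author $a$ of $d$.

\head{Reference Independence.} Adding to a paper of $a$ a reference to a paper outside $\Pp_a$ does not change the score of $a$.

\head{Splitting.} Let $q\in\Pp_b$ be uncited. Give $b$ a new uncited paper $q'$, and divide $\R_q$ into two disjoint, possibly empty, lists, one for $q$ and one for $q'$. Then no score changes.

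\head{Citation Anonymity.} Let $\sigma$ be a permutation of $\Pp$ with $\sigma(\Pp_b)=\Pp_b$ for every author $b$. Replacing each list $\R_q$ by $\R_{\sigma(q)}$ changes no score.

\head{Author Anonymity.} If $d$ and $d'$ have the same set of authors, the same set of papers and the same network, and if $\Pp_a=\Pp'_a$, then $f_a(d)=f_a(d')$.

\medskip
I also use the following weakening of the third axiom.

\head{Weak Splitting.} Splitting an uncited paper of $b$, as above, does not change the score of any author $a\neq b$.

\subsection{Result and discussion}

\begin{theo}\label{tMain}
Let $f$ be a neutral influence measure on $\D$.
\begin{enumerate}
\item[(i)] $f$ satisfies Separability, Reference Independence, Weak Splitting, Citation Anonymity and Author Anonymity if and only if it is a citation-counting index.
\item[(ii)] $f$ satisfies the same axioms with Splitting in place of Weak Splitting if and only if it is a citation-counting index whose function $F$ obeys
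\begin{equation}\label{eZero}
F(m+\mathbf{1}_0)=F(m)
\end{equation}
for every multiset $m$ that occurs in $\D$ and has $m(0)\geq1$.
\end{enumerate}
In each of the two lists, the five axioms are independent among neutral measures.
\end{theo}

Part (i) is the equivalence announced by \citet{Mace}, with Splitting amended. Part (ii) contains his main implication exactly as he states it, together with the correct converse. Condition \eqref{eZero} holds for the $h$-index and the Euclidean index, so the correction does not affect his discussion of them.\footnote{Dropping zeros from the multiset would not rescue the printed statement. The measure equal to $1$ for authors with an uncited paper, and to $0$ for the others, satisfies the five original axioms by part (ii). It is not a function of the positive citation counts.}

The proof gives the axioms two distinct roles. Separability and Author Anonymity, with neutrality, make the measure local. This is more than Separability says, because a component of the network may contain only some of the papers of an author, and so need not be a database. The other three axioms simplify the network near the evaluated author. Citation Anonymity makes the papers citing her uncited, Weak Splitting leaves each of them with one reference, and Reference Independence directs all her own references to a single paper.

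\section{Concluding Remarks}\label{sEnd}

\noindent\textbf{Scores.} The proof of the two equivalences only ever asserts that two scores are equal. It therefore applies to scores in an arbitrary set, such as vectors of indicators.

\head{Acyclic networks.} One may wish to exclude citation cycles, since papers usually cite older papers. Part (i) remains true when the measure and the axioms are restricted to the acyclic databases in $\D$. Indeed, renaming, disjoint union and Step 1 below create no cycle. From Step 2 on, every paper outside $\Pp_a$ is uncited or has no references, so a cycle would have to consist of self-citations.

\section{Appendix}

\subsection{Proof of Theorem~\ref{tMain}}

Call a set of papers \emph{closed} if no citation, in either direction, joins it to its complement.

\begin{lemma}[Locality]\label{lLocal}
Let $f$ be neutral and satisfy Separability and Author Anonymity. Let $\K\supseteq\Pp_a$ be closed in $d$, and let $\K'\supseteq\Pp'_{a'}$ be closed in $d'$. If a bijection $\varphi:\K\to\K'$ satisfies $\varphi(\Pp_a)=\Pp'_{a'}$ and $n'(\varphi(p),\varphi(q))=n(p,q)$ for all $p,q\in\K$, then $f_a(d)=f_{a'}(d')$.
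\end{lemma}

\begin{proof}
By neutrality we may take $d$ and $d'$ disjoint. In $e=d\oplus d'$, exchange the names of the authors $a$ and $a'$, and exchange the names of the papers $p$ and $\varphi(p)$ for every $p\in\K$. The result $e'$ is a renaming of $e$, so it lies in $\D$. It has the same authors and papers as $e$. It also has the same network, because $\K$ and $\K'$ are closed and $\varphi$ matches their internal citations. Finally, the papers of $a'$ in $e'$ are $\varphi(\Pp_a)=\Pp'_{a'}$, as they are in $e$. Hence
\[
f_a(d)=f_a(e)=f_{a'}(e')=f_{a'}(e)=f_{a'}(d'),
\]
by Separability, neutrality, Author Anonymity and Separability, in that order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tMain}]
The changes described in the axioms of (i) leave the multiset of every author concerned unchanged. So a citation-counting index satisfies these axioms.

Conversely, suppose that $f$ satisfies them. Fix $d\in\D$ and an author $a$, and let $\mathcal{Q}=\Pp\setminus\Pp_a$. We modify $d$ in four steps, each of which preserves the score and the citation counts of $a$.

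\head{Step 1.} For each $q\in\mathcal{Q}$, give the author of $q$ a new paper $\hat q$. Give some author other than $a$ one more new paper $z$. The new papers neither cite nor are cited. The score is preserved by Lemma~\ref{lLocal}, with $\varphi$ the identity on $\Pp$.

\head{Step 2.} Exchange the reference lists of $q$ and $\hat q$ for all $q\in\mathcal{Q}$. The score is preserved by Citation Anonymity. The papers in $\mathcal{Q}$ now have no references, and the papers $\hat q$ are still uncited.

\head{Step 3.} Split the papers $\hat q$ until every piece has at most one reference. The score is preserved by Weak Splitting.

\head{Step 4.} Make every paper of $a$ cite $z$, then delete all other references of $a$. The score is preserved by Reference Independence, applied to one reference at a time.

\medskip
All these databases lie in $\D$. In Steps 1--3 each author cites the same papers as before, and in Step 4 the references to $z$ are added before any is deleted.

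In the final database, $z$ has no references and is cited exactly by the papers of $a$. Each $p\in\Pp_a$ cites only $z$. The $C_p$ papers citing $p$ are pieces from Step 3, so they are uncited and cite only $p$. Therefore
\[
\K=\{z\}\cup\Pp_a\cup\bigcup_{p\in\Pp_a}\C_p
\]
is closed. It is a tree with root $z$, whose children are the papers of $a$, and in which each $p\in\Pp_a$ carries $C_p$ leaves (Figure~\ref{fTree}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,
  pap/.style={draw,circle,minimum size=6mm,inner sep=0pt},
  own/.style={pap,fill=gray!30}]
\node[pap] (z) at (0,2.2) {$z$};
\node[own] (p1) at (-2,1.1) {};
\node[own] (p2) at (0,1.1) {};
\node[own] (p3) at (2,1.1) {};
\node[pap] (q1) at (-2.6,0) {};
\node[pap] (q2) at (-1.4,0) {};
\node[pap] (q3) at (0,0) {};
\draw[->] (p1)--(z); \draw[->] (p2)--(z); \draw[->] (p3)--(z);
\draw[->] (q1)--(p1); \draw[->] (q2)--(p1); \draw[->] (q3)--(p2);
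\end{tikzpicture}
\caption{The tree of an author with counts $2,1,0$. Her papers are shaded, and arrows point to the cited paper.}\label{fTree}
\end{figure}

Now suppose that $m_a[d]=m_{a'}[d']$, and apply the four steps to both databases. Match the two roots, then match the papers of $a$ with papers of $a'$ having the same counts, then match their leaves. Lemma~\ref{lLocal} gives $f_a(d)=f_{a'}(d')$. Thus the score is a function of the multiset, which proves (i).

For (ii), either side of the equivalence makes $f$ a citation-counting index, by (i) in the case of the axioms. An author $b$ has a paper that can be split exactly when $m_b[d](0)\geq1$. The split turns $m_b[d]$ into $m_b[d]+\mathbf{1}_0$ and changes no other multiset. For a citation-counting index, Splitting is therefore equivalent to \eqref{eZero}.

\head{Independence of the axioms.} Consider the following neutral measures.\footnote{The measures $g^2$ and $g^5$ are those of \citet{Mace}, and $g^4$ is a variant of his example for Citation Anonymity.}
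\begin{itemize}
\item $g^1_a$ is the number of authors in the database.
\item $g^2_a=\sum_{q\in\Pp_a}R_q$ is the number of references made by $a$.
\item $g^3_a$ is the number of papers that cite $a$.
\item $g^4_a$ is the number of triples $(p,q,r)$ with $p\in\Pp_a$, $q\in\C_p$ and $r\in\C_q\setminus\Pp_a$.
\item $g^5_a$ is the number of authors who cite $a$.
\end{itemize}
Each $g^i$ satisfies all the axioms of (ii), except possibly the $i$-th:
\begin{enumerate}
\item \emph{Separability.} The measures $g^2,\dots,g^5$ involve only papers connected to $\Pp_a$.
\item \emph{Reference Independence.} The measures $g^1,g^3,g^4,g^5$ use no reference made by $a$, since there are no self-citations.
\item \emph{Splitting.} A split preserves the set of authors and the number of citations from each author to each paper, hence $g^1,g^2,g^5$. In a triple counted by $g^4$, an uncited paper can only be $r$, and exactly one of its two pieces inherits the reference to $q$.
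\item \emph{Citation Anonymity.} Given authorship, $g^1,g^2,g^3,g^5$ depend only on each author's multiset of reference lists.
\item \emph{Author Anonymity.} The measures $g^1,\dots,g^4$ depend only on $\A$, $n$ and $\Pp_a$.
\end{enumerate}
One pair of databases shows that none of them is a citation-counting index. In both, $\Pp_a=\{p_1,p_2\}$ and each other author has one paper. Writing $\to$ for ``cites'', the complete lists of citations are
\begin{align*}
d:&\quad q\to p_1,\quad q\to p_2,\quad p_1\to q;\\
d':&\quad q\to p_1,\quad r\to p_2,\quad r\to q,\quad p_1\to q,\quad p_1\to r.
\end{align*}
The counts of $a$ are $1,1$ in both. But $(g^1_a,\dots,g^5_a)$ equals $(2,1,1,0,1)$ in $d$ and $(3,2,2,1,2)$ in $d'$. By (i), each $g^i$ must violate the $i$-th axiom of (i), and hence also the $i$-th axiom of (ii). As it satisfies the other four axioms of both lists, both lists are independent.
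\end{proof}

\end{document}
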